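# An asymptotically normal, scale-invariant change-point test in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums of squared, studentized CUSUM statistics are widely used to detect changes in a high-dimensional mean. Wang, Zou, Wang and Yin proved that such a sum is asymptotically normal when the dimension grows more slowly than a power $n^{3-\nu}$ of the sample size, the correlations are weak, and the noise is a fixed linear transform of independent sub-Gaussian variables. We construct a scale-invariant statistic whose null distribution is standard normal up to an explicit error that depends on neither the dimension nor the correlations. We assume that the observations are independent, that projections of the noise have comparable $L^{2+\gamma}$ and $L^2$ norms, and that covariance matrices at nearby times agree up to a constant factor. Power is studied for segments of length proportional to $n$, with mutually comparable covariance matrices, when either the marginal densities are bounded or $\log p=o(n)$. With a bounded number of batches, the test attains the minimax detection rate for every correlation matrix. With a slowly growing number, constant covariance and weak correlations, it has the local power of the sum statistic with known variances. Blocking extends the results to absolutely regular series.

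*Keywords:* Asymptotic normality; heteroscedasticity; local power; scale invariance; self-normalization; ultra-high dimension.

Mathematics Subject Classification 2020: 62H15, 60F05

## 1. Introduction

Large panels of time-ordered measurements are common in finance, genomics and imaging. Their variables have different units, often share strong common factors, and can far outnumber the time points. Their volatility also varies over time. A test for a change in the mean should keep its level in all these circumstances.

We consider the model
$$
\mathbf X_i=\boldsymbol\mu_i+\boldsymbol\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$
where the $\boldsymbol\varepsilon_i\in\mathbb R^p$ are independent and centered, with covariance matrices $\boldsymbol\Sigma_i$ that have positive diagonals. The sequence $\boldsymbol\mu_i$ is piecewise constant with $K$ change-points. The problem is to test $H_0:K=0$ against $H_1:K>0$.

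Wang, Zou, Wang and Yin [18] proposed the scale-invariant statistic
$$
S_{n,p}=\sum_{\tau=1}^{n-1}\sum_{j=1}^p\frac{\tau(n-\tau)}{n\widehat\sigma_j^2}(\bar X_{j\tau-}-\bar X_{j\tau+})^2,
$$
where $\bar X_{j\tau-}$ and $\bar X_{j\tau+}$ are the means of variable $j$ up to and after $\tau$, and $\widehat\sigma_j^2$ estimates its variance. Their Theorem 1 gives a normal null limit when the covariance is constant, with correlation matrix $\mathbf R$, and

- (C2) $\operatorname{tr}(\mathbf R^4)=o\{\operatorname{tr}^2(\mathbf R^2)\}$;
- (C3) $p=o(n^{3-\nu})$ for some $\nu>0$;
- (C4) the noise is a linear transform of independent sub-Gaussian variables.

They left two problems open: scale-invariant testing in exponential dimension without sparsity, and detection under a varying covariance matrix.

Later studentized procedures retain restrictions of this kind. Wang and Feng [14] use $S_{n,p}$ under the same conditions. Yan, Zhuang and Feng [20] work with polynomial dimension and a bounded spectrum. Li *et al.* [9] allow serial dependence, with stationary noise, eight moments and weak cross-sectional dependence.

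If scale invariance is given up, U-statistics remove the dimension restriction under a trace condition [16]. Wu, Volgushev and Shao [19] calibrate them by the bootstrap for independent heteroscedastic data, and leave the serially dependent heteroscedastic case open. For stationary noise, Gao, Wang and Shao [6] obtain one null limit across dimensions and strengths of correlation by sample splitting. Splitting has a price, which in the one-sample test of Kim and Ramdas [7] is a factor $\sqrt2$ in the local drift. In the two-sample problem, leave-out variance estimates remove the studentization bias [5], and randomization accommodates arbitrary covariances [15].

This paper makes two contributions. First, we obtain the normal limit of [18, Theorem 1] for a new statistic, with an explicit rate and without (C2) or (C3). Condition (C4) is reduced to a moment condition of order $2+\gamma$, and the covariance may vary in time, subject to local comparability. Second, we show that this generality need not cost any local power. For well-separated changes, constant covariance and (C2), the statistic can be tuned to match $S_{n,p}$ with known variances. This holds in every dimension if the marginal densities are bounded, and for $\log p=o(n)$ otherwise. We know of no earlier change-point test with these properties together.

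The construction draws on several existing ideas. Splitting a series into odd and even times is used in [17, 22]; we use many interleaved subsequences. Projecting on an independently learned direction and then studentizing is the device of [7]. Sequentially updated directions appear in [2, 10, 11], and standardized batch statistics are combined in this way in adaptive experiments [8, 21]. The extreme-value term follows [4, 18]. What is new is their combination in a change-point test, and the analysis showing that its efficiency is retained in arbitrary dimension.

Section 2 presents the test and its properties. Section 3 treats serial dependence and tuning, and Section 4 concludes. Proofs are given in Appendix A.

## 2. Test of Multiple Change-Points

### 2.1. *Test statistic*

Choose integers $L,G,m\ge2$, put $N=(G+1)m$, and suppose that $n=LN$. In general one discards fewer than $L(G+1)$ final observations, and $n$ denotes the number retained.

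Cut the time axis into $L$ consecutive *cells* of length $N$. For $r=1,\dots,N$, the $r$th *strand* takes one observation from each cell:
$$
\mathbf X_r,\ \mathbf X_{N+r},\ \dots,\ \mathbf X_{(L-1)N+r}.
$$
Let $\mathbf Y_r$ be its $p\times(L-1)$ CUSUM matrix, whose $l$th column is
$$
\sqrt{\frac{l(L-l)}L}\left\{\frac1l\sum_{i\le l}\mathbf X_{(i-1)N+r}-\frac1{L-l}\sum_{l<i\le L}\mathbf X_{(i-1)N+r}\right\}. \tag{2}
$$
The $\mathbf Y_r$ are independent. Under $H_0$ they have mean zero, and under well-separated changes they have almost the same mean. Group the strands into *batches* $I_g=\{gm+1,\dots,(g+1)m\}$, $g=0,\dots,G$.

Batch 0 provides the scales. Let
$$
\widehat\sigma_{jl}^2=\frac1{2\lfloor m/2\rfloor}\sum_{i=1}^{\lfloor m/2\rfloor}\big(X_{j,(l-1)N+2i}-X_{j,(l-1)N+2i-1}\big)^2 .
$$
From now on, $\widehat\sigma_j^2$ is the $\lceil L/2\rceil$th smallest of $\widehat\sigma_{j1}^2,\dots,\widehat\sigma_{jL}^2$, and $\widehat{\mathbf D}^{-1}=\operatorname{diag}(\widehat\sigma_j^{-2})$. A ratio with zero denominator is taken to be zero.

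Each batch $g\ge2$ is projected on a direction learned from its predecessors, and the projections are self-normalized:
$$
\mathbf A_g=\sum_{r\in I_1\cup\dots\cup I_{g-1}}\mathbf Y_r,\qquad
\xi_r=\operatorname{tr}(\mathbf A_g^\top\widehat{\mathbf D}^{-1}\mathbf Y_r)\quad(r\in I_g),\qquad
t_g=\frac{\sum_{r\in I_g}\xi_r}{(\sum_{r\in I_g}\xi_r^2)^{1/2}} .
$$
Our statistic is
$$
U_{n,p}=\sum_{g=2}^G a_gt_g,\qquad a_g=\sqrt{\frac{2(g-1)}{G(G-1)}}. \tag{3}
$$
For sparse changes we add an enhancement term with threshold $h$:
$$
T_{n,p}=U_{n,p}+n\,I\left\{\max_{j,l}\frac{(\sum_{r=1}^NY_{r,jl})^2}{\sum_{r=1}^NY_{r,jl}^2}>h\right\}.
$$
The test rejects when $T_{n,p}>z_\alpha$, the upper $\alpha$ quantile of $N(0,1)$. It is unchanged by shifting or rescaling any variable, and it takes $O(np)$ operations.

### 2.2. *Null distribution*

Write $\|\zeta\|_q=(E|\zeta|^q)^{1/q}$, and let $\preceq$ be the positive semidefinite order. Fix $\gamma\in(0,1]$ and $M\ge1$.

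- **(A1)** $\|\mathbf u^\top\boldsymbol\varepsilon_i\|_{2+\gamma}\le M\|\mathbf u^\top\boldsymbol\varepsilon_i\|_2$ for all $i$ and all $\mathbf u\in\mathbb R^p$.
- **(A2)** $\boldsymbol\Sigma_i\preceq M\boldsymbol\Sigma_k$ whenever $|i-k|<N$.

**Remark 1.** Condition (A1) follows from (C4). It also holds for multivariate $t$ noise with a fixed number of degrees of freedom exceeding $2+\gamma$, so neither independent components nor fourth moments are needed. Condition (A2) is automatic for a constant covariance. It requires no smoothness, and both the covariance and the shape of the distribution may change at every time point.

**Theorem 1.** *Suppose that (A1) and (A2) hold. There are constants $c,C>0$, depending only on $M$ and $\gamma$, such that under $H_0$, for every $p\ge1$:*

(i) $\displaystyle\sup_x|\Pr(U_{n,p}\le x)-\Phi(x)|\le CGm^{-\gamma/2}$.

(ii) $\Pr(T_{n,p}\ne U_{n,p})\le3pLe^{-ch}$.

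*In particular, if $Gm^{-\gamma/2}\to0$ and $h/\log(np)\to\infty$, then $T_{n,p}\xrightarrow{\mathcal L}N(0,1)$, whatever the dimension and the correlations.*

The condition on $h$ is the one in [18, Theorem 1(iii)]. The dimension may be fixed or may grow faster than exponentially, and the covariance matrices may have rank one. For $\gamma=1$ and $L=G=\lceil\log n\rceil$, the error in (i) is $O(n^{-1/2}\log^2n)$.

**Remark 2.** Condition (C3) arises in [18] because $\widehat\sigma_j^2$ and the CUSUMs use the same observations, which leaves a bias that is summed over $p$ variables. Condition (C2) arises because normality comes from averaging over variables. Here the $\xi_r$, $r\in I_g$, are conditionally independent and exactly centered scalars given the earlier batches, however poor the estimated scales are. Normality comes from averaging over strands.

### 2.3. *Consistency and local power of the test*

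Let $\boldsymbol\Sigma=n^{-1}\sum_i\boldsymbol\Sigma_i$, with diagonal entries $\sigma_j^2$ and correlation matrix $\mathbf R$. Write $\|\mathbf R\|_F=\{\operatorname{tr}(\mathbf R^2)\}^{1/2}$. As in [18], the signal is measured by
$$
\Delta=\sum_{j=1}^p\Delta_j,\qquad \Delta_j=\sum_{\tau=1}^{n-1}\frac{\tau(n-\tau)}{n\sigma_j^2}(\bar\mu_{j\tau-}-\bar\mu_{j\tau+})^2 .
$$
We use three further conditions. In (A4), $c_0>0$ is a sufficiently small constant depending only on $M$ and $\gamma$.

- **(A3)** Every segment of constant mean has length at least $an$, for a fixed $a>0$. Also, $\boldsymbol\Sigma_i\preceq M\boldsymbol\Sigma_k$ for all $i,k$.
- **(A4)** Either every $\varepsilon_{ji}/\sigma_j$ has a density bounded by $M$, or $\log p\le c_0n/G$.
- **(A5)** $L\to\infty$ and $Gm^{-\gamma/10}\to0$.

The number $G$ may be fixed or may diverge. Put
$$
\kappa^2=\frac{2\pi^2-18}3,\qquad e_G=\frac{\sqrt{G(G-1)}}{G+1}.
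$$

**Theorem 2.** *Suppose that (A1) and (A3)–(A5) hold.*

(i) *If $\Delta/(Gn\|\mathbf R\|_F)\to\infty$, then $U_{n,p}\to\infty$ in probability, and the power tends to one.*

(ii) *If $\boldsymbol\Sigma_i\equiv\boldsymbol\Sigma$, (C2) holds and $\Delta=O(n\|\mathbf R\|_F)$, then*
$$
U_{n,p}-e_G\frac{\Delta}{\kappa n\|\mathbf R\|_F}\xrightarrow{\mathcal L}N(0,1). \tag{4}
$$

(iii) *If $h\to\infty$, $h=o(N)$ and $\max_j\Delta_j/(nh)\to\infty$, then the power tends to one.*

To interpret (4), consider $S_{n,p}$ with the true variances under the conditions of [18]. Its centered null part is asymptotically normal with variance $\kappa^2n^2\|\mathbf R\|_F^2\{1+o(1)\}$. An alternative adds $\Delta$ and a centered linear term of variance at most $4n\lambda_{\max}(\mathbf R)\Delta$. This term is negligible, since (C2) means $\lambda_{\max}(\mathbf R)=o(\|\mathbf R\|_F)$. The local power of this oracle is therefore
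$$
\Phi\left(-z_\alpha+\frac{\Delta}{\kappa n\|\mathbf R\|_F}\right)+o(1).
$$
Thus $e_G$ is the ratio of our drift to that of the oracle, and $e_G\to1$ as $G\to\infty$. For Gaussian noise, in particular, the oracle power is attained with no upper bound on $p$.

**Remark 3.** For bounded $G$, the rate in (i) is optimal for every $\mathbf R$, by the usual second-moment argument. Take $N(\mathbf0,\mathbf R)$ noise, where $\mathbf R$ is known and has eigenpairs $(\lambda_i,\mathbf u_i)$. Let $n$ be even, and let the two halves of the sample have means $\mp\{x/(n\|\mathbf R\|_F)\}^{1/2}\sum_is_i\lambda_i\mathbf u_i$, with independent random signs $s_i$. Then $\Delta\asymp xn\|\mathbf R\|_F$. The likelihood ratio has second moment $\prod_i\cosh(x\lambda_i/\|\mathbf R\|_F)\le e^{x^2/2}$, so for small $x$ every level-$\alpha$ test has average power at most $\alpha+O(x)$.

Theorem 1 needs nothing like (A4). For power, some such condition is unavoidable.

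**Proposition 1.** *Consider (1) with constant diagonal covariance and noise satisfying (A1) with $\gamma=1$ and $M=2$. For every test of level $\alpha$ in this model and every $x>0$, there is an alternative in the model, with one change at $\lfloor n/2\rfloor$ and $\Delta\ge x$, at which the power is at most $\alpha+(2^n/p)^{1/2}$.*

## 3. Serial Dependence and Tuning

### 3.1. *Serially dependent observations*

Suppose that the series is dependent and has length $n(\ell+q)$. Cut it into $n$ blocks of length $\ell+q$, and let $\widetilde{\mathbf X}_i$ be the average of the first $\ell$ observations in block $i$. Let $\beta_q$ be the largest, over $k$, of the total variation distances between the joint law of $(\mathbf X_i)_{i\le k}$ and $(\mathbf X_i)_{i>k+q}$ and the product of their laws.

**Corollary 1.** *Compute the statistics from $\widetilde{\mathbf X}_1,\dots,\widetilde{\mathbf X}_n$. If the centered block averages have positive variances and satisfy (A1) and (A2), then Theorem 1(i)–(ii) holds with $n\beta_q$ added to each bound. If $n\beta_q\to0$, Theorem 2 also holds. Here the segment condition refers to the original series, and all other conditions and quantities refer to the block averages.*

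For example, let the noise be a vector moving average of order $q$ whose independent innovations satisfy (A1). Then $\beta_q=0$, and the block averages satisfy (A1) with constant $\sqrt2M$. Condition (A2) is automatic under stationarity. Time-varying coefficients are permitted whenever (A2) continues to hold.

### 3.2. *Selection of tuning parameters*

The number $L$ sets the resolution in time, and $G$ trades accuracy of the level against efficiency. The choice $L=G=\lceil\log n\rceil$ satisfies (A5) for every $\gamma$.

If bounded densities are not assumed but $\log p=o(n)$, take $G$ of order $\min[\log n,\{n/\log(2p)\}^{1/2}]$. Then (A4) holds and $e_G\to1$. A fixed $G$ allows $p\le e^{c_0n/G}$, with $e_G\ge1-2/G$. None of these choices involves $\mathbf R$.

## 4. Concluding Remarks

Under (A1) and (A2), a scale-invariant change-point test can use normal critical values in any dimension and under a varying covariance. Theorem 2 shows that the test remains effective in exponential dimension without sparsity, and in every dimension when the marginal densities are bounded. This answers both questions of [18] for testing against well-separated changes.

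The results concern a new statistic, not $S_{n,p}$ itself. We have not derived the exact local power under strong correlation or varying covariance, and we do not know whether the factor $G$ in Theorem 2(i) is needed. Short segments, estimation of the locations and finite-sample performance are not studied here.

## Appendix A. Proofs of Theorems

Constants $c,C>0$ may change from line to line. They depend only on $M$ and $\gamma$, and in the proof of Theorem 2 also on $a$. Matrices of size $p\times(L-1)$ are treated as vectors, with the trace inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\mathcal F_g$ be generated by batches $0,\dots,g$.

We use four standard facts about independent centered variables $\zeta_1,\dots,\zeta_k$. Write $S_i=\zeta_1+\dots+\zeta_i$, $V^2=\sum\zeta_i^2$ and $B^2=EV^2$.

- (F1) $\|S_k\|_{2+\gamma}^2\le2\sum\|\zeta_i\|_{2+\gamma}^2$; see [12].
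- (F2) If $B>0$, the distribution functions of $S_k/B$ and $S_k/V$ are uniformly within $CB^{-2-\gamma}\sum E|\zeta_i|^{2+\gamma}$ of $\Phi$. These are the Berry–Esseen theorem and its self-normalized version [1].
- (F3) $E|S_k|^q\le2\sum E|\zeta_i|^q$ for $1\le q\le2$; see [13].
- (F4) If all $E\zeta_i^2\le v$, then $\Pr(\max_{m\le i\le k}|S_i|/i\ge x)\le2v/(mx^2)$. This is the Hájek–Rényi inequality.

By (F1) and (A1), every real affine function $\zeta$ of $(\boldsymbol\varepsilon_1,\dots,\boldsymbol\varepsilon_n)$ satisfies
$$
\|\zeta\|_{2+\gamma}\le3M\|\zeta\|_2. \tag{A.1}
$$

**Lemma A.1.** *Let $\zeta_1,\dots,\zeta_k$ be independent, satisfy (A.1), and have $E\zeta_i^2\ge v>0$.*

(a) $\Pr(V^2\le ckv)\le e^{-ck}$.

(b) *If the $\zeta_i$ are also centered and $E\zeta_i^2\le Mv$, then $\Pr(S_k^2>hV^2)\le3e^{-ch}$ for all $h>0$.*

**Proof.** Hölder's inequality and (A.1) give $\Pr(\zeta_i^2\ge E\zeta_i^2/2)\ge c$. Part (a) follows from the binomial Chernoff bound.

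For (b) we use the method of mixtures [3]. Since $e^{x-x^2/2}\le1+x+x^2/2$ for real $x$,
$$
E\exp\{\lambda S_k-\lambda^2(V^2+B^2)/2\}\le1\qquad(\lambda\in\mathbb R).
$$
Put $H^2=V^2+2B^2$. Integrating over $\lambda\sim N(0,B^{-2})$ gives $E[(B/H)\exp\{S_k^2/(2H^2)\}]\le1$. By the Cauchy–Schwarz inequality,
$$
E\exp\{S_k^2/(4H^2)\}\le(EH/B)^{1/2}<2.
$$
Outside the event in (a), $H^2\le CV^2$. The probability in (b) is therefore at most $2e^{-ch}+e^{-ck}$. For $h\ge k$ it is zero, because $S_k^2\le kV^2$. □

**Lemma A.2.** *Let $W_g$ be $\mathcal F_g$-measurable, and put $\omega_g=\sup_x|\Pr(W_g\le x\mid\mathcal F_{g-1})-\Phi(x)|$. Then*
$$
\sup_x\Big|\Pr\Big(\sum_{g=2}^Ga_gW_g\le x\Big)-\Phi(x)\Big|\le\sum_{g=2}^GE\omega_g .
$$

**Proof.** Replace $W_G,W_{G-1},\dots,W_2$, in that order, by independent standard normal variables. Conditioning on $\mathcal F_{g-1}$ and on the normal variables already inserted shows that step $g$ changes the probability by at most $E\omega_g$. The final sum is standard normal, since $\sum a_g^2=1$. □

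**Proof of Theorem 1.** The coefficients in (2) sum to zero, so $E\mathbf Y_r=\mathbf0$. Any linear functional of $\mathbf Y_r$ has the form $\sum_l\mathbf v_l^\top\boldsymbol\varepsilon_{(l-1)N+r}$, where the $\mathbf v_l$ do not depend on $r$. Hence (A2) gives
$$
\operatorname{cov}(\mathbf Y_r)\preceq M\operatorname{cov}(\mathbf Y_{r'})\qquad\text{for all }r,r'. \tag{A.2}
$$

(i) Given $\mathcal F_{g-1}$, the $\xi_r$, $r\in I_g$, are independent and centered, and they satisfy (A.1). Let $B_g^2$ be the sum of their conditional variances. By (A.2), each variance is at most $MB_g^2/m$. On $\{B_g>0\}$, (F2) thus shows that the conditional distribution function of $t_g$ is within $Cm^{-\gamma/2}$ of $\Phi$. The convention for a zero denominator is immaterial by Lemma A.1(a).

It remains to bound $\Pr(B_g=0)$. By (A.2), the matrices $\operatorname{cov}(\mathbf Y_r)$ have a common range $\mathcal V$, and $\mathbf A_g\in\mathcal V$ almost surely. If $B_g=0$, then $\widehat{\mathbf D}^{-1}\mathbf A_g\perp\mathcal V$, and so $\langle\mathbf A_g,\widehat{\mathbf D}^{-1}\mathbf A_g\rangle=0$. This forces $\widehat\sigma_1=0$ or $A_{g,11}=0$.

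The first event requires at least $L/2$ of the $\widehat\sigma_{1l}$ to vanish. By Lemma A.1(a) and Markov's inequality, its probability is at most $2e^{-cm}$. The entry $A_{g,11}$ is a sum of at least $m$ independent centered variables with comparable positive variances. By (F2), it vanishes with probability at most $Cm^{-\gamma/2}$. Lemma A.2 now gives (i).

(ii) Apply Lemma A.1(b) to $Y_{1,jl},\dots,Y_{N,jl}$, and sum over $j$ and $l$. □

Two more lemmas are needed for the power. The first compares the signal in a strand with the signal in the whole series.

Let $\boldsymbol\theta_1,\dots,\boldsymbol\theta_n$ be a sequence of vectors with $K$ changes and segments of length at least $an$. Put
$$
d=\max_{i,k}\|\boldsymbol\theta_i-\boldsymbol\theta_k\|,\qquad \mathbf F(\tau)=\sum_{i\le\tau}(\boldsymbol\theta_i-\bar{\boldsymbol\theta}),\qquad \varphi(\tau)=\frac{n\|\mathbf F(\tau)\|^2}{\tau(n-\tau)},
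$$
and $\Delta_\theta=\sum_{\tau=1}^{n-1}\varphi(\tau)$. Let $\boldsymbol\Theta_r$ be the matrix (2) computed from this sequence, and let $\boldsymbol\Theta=N^{-1}\sum_r\boldsymbol\Theta_r$.

**Lemma A.3.** *The $\boldsymbol\Theta_r$ take at most $K+1$ distinct values, and*
$$
\frac{a^3n^2d^2}{128}\le\Delta_\theta\le n^2d^2,\qquad
\big|N^2\|\boldsymbol\Theta\|^2-\Delta_\theta\big|\le\frac{3n^2d^2}L,\qquad
\|\boldsymbol\Theta_r-\boldsymbol\Theta\|^2\le2K^2d^2(1+\log L).
$$
*Consequently, as $L\to\infty$,*
$$
\|\boldsymbol\Theta\|^2=\{1+o(1)\}\Delta_\theta/N^2,\qquad\max_r\|\boldsymbol\Theta_r-\boldsymbol\Theta\|=o(\|\boldsymbol\Theta\|). \tag{A.3}
$$

**Proof.** Each change splits the range of $r$ at no more than one place, which gives the first assertion.

Extend $\mathbf F$ to $[0,n]$ by linear interpolation. It is $d$-Lipschitz, and $\|\mathbf F(\tau)\|\le d\tau(n-\tau)/n$. This gives the upper bound on $\Delta_\theta$.

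On some segment, $\|\boldsymbol\theta_i-\bar{\boldsymbol\theta}\|\ge d/2$, so $\|\mathbf F\|\ge and/4$ at one of its endpoints. Hence $\|\mathbf F(\tau)\|\ge and/8$ for at least $an/8$ integers $\tau$. The lower bound follows from $\varphi\ge4\|\mathbf F\|^2/n$.

Differentiation gives $|\varphi'|\le3d^2$ almost everywhere, and $\varphi(n)=0$ by continuity. Since $N^2\|\boldsymbol\Theta\|^2=N\sum_{l=1}^L\varphi(lN)$, the second bound is the error of a Riemann sum.

Column $l$ of $\boldsymbol\Theta_r$ equals
$$
\sqrt{\frac L{l(L-l)}}\sum_{i=1}^L\{I(i\le l)-l/L\}\boldsymbol\theta_{(i-1)N+r}.
$$
At most $K$ terms of this sum depend on $r$, and each varies by at most $d$. The third bound follows from $\sum_lL/\{l(L-l)\}\le2(1+\log L)$. Finally, (A.3) follows because $K\le1/a$. □

The second lemma removes the estimated scales. Put
$$
w_j=\sigma_j^2/\widehat\sigma_j^2,\qquad \mathbf R_w=\big(\sqrt{w_jw_k}\,R_{jk}\big),\qquad\Delta_w=\sum_jw_j\Delta_j .
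$$

**Lemma A.4.** *Under (A1) and (A3)–(A5),*
$$
\|\mathbf R_w\|_F=O_p(\|\mathbf R\|_F),\qquad\Delta_w\ge\{(2M)^{-1}-o_p(1)\}\Delta .
$$
*If also $\boldsymbol\Sigma_i\equiv\boldsymbol\Sigma$, then $\|\mathbf R_w-\mathbf R\|_F=o_p(\|\mathbf R\|_F)$ and $\Delta_w=\{1+o_p(1)\}\Delta$.*

**Proof.** Take $\sigma_j=1$, and call a cell *clean* if the mean is constant on it. For large $n$, $K\le L/4$. Then $\widehat\sigma_j^2\le x$ forces $\widehat\sigma_{jl}^2\le x$ in at least $L/4$ clean cells, and the same is true with both inequalities reversed. By Markov's inequality, each tail probability of $\widehat\sigma_j^2$ is at most four times the largest corresponding probability for a clean cell.

In a clean cell, $E\widehat\sigma_{jl}^2\in[M^{-1},M]$, and this mean is one if the covariance is constant. By (F3), $\widehat\sigma_{jl}^2-E\widehat\sigma_{jl}^2\to0$ in probability, at a rate free of $j$ and $l$. Hence $\max_j\Pr\{w_j<(2M)^{-1}\}\to0$. Under constant covariance, $\max_j\Pr(|w_j-1|>x)\to0$ for every $x>0$.

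We next find an event $\mathcal G$ such that
$$
\Pr(\mathcal G)\to1,\qquad\max_jE(w_j^4;\mathcal G)\le C. \tag{A.4}
$$
If $\log p\le c_0n/G$, take $\mathcal G=\{\min_j\widehat\sigma_j^2\ge c\}$. Lemma A.1(a) and the independence of the cells give $\Pr(\mathcal G^c)\le p2^Le^{-cmL}$. This tends to zero for small $c_0$, because $mL=n/(G+1)$ and $m\to\infty$.

If the densities are bounded, each difference $\zeta$ entering $\widehat\sigma_{jl}^2$ has a bounded density, so $Ee^{-\zeta^2/(2x)}\le C\sqrt x$. The Chernoff bound gives $\Pr(\widehat\sigma_{jl}^2\le x)\le(C\sqrt x)^{\lfloor m/2\rfloor}$. For $m\ge20$ it follows that $\Pr(\widehat\sigma_j^2\le x)\le Cx^5$. Then (A.4) holds with $\mathcal G$ the whole space.

Now $E(\|\mathbf R_w\|_F^2;\mathcal G)\le C\|\mathbf R\|_F^2$ and $E\sum_j\Delta_jI\{w_j<(2M)^{-1}\}=o(\Delta)$. These prove the first two assertions. Under constant covariance, uniform integrability gives $\max_jE\{(w_j-1)^2;\mathcal G\}\to0$. The last two assertions follow by taking expectations on $\mathcal G$ in
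$$
\|\mathbf R_w-\mathbf R\|_F^2\le\sum_{j,k}|w_jw_k-1|R_{jk}^2,\qquad|\Delta_w-\Delta|\le\sum_j|w_j-1|\Delta_j .\qquad\square
$$

**Proof of Theorem 2.** For (i) and (ii), condition on batch 0 and multiply variable $j$ by $\widehat\sigma_j^{-1}$. The remaining observations still satisfy (A1). Their covariances lie between $M^{-1}\mathbf R_w$ and $M\mathbf R_w$, the signal is $\Delta_w$, and $\xi_r=\langle\mathbf A_g,\mathbf Y_r\rangle$.

By Lemma A.4, there are sets of weights, of probability tending to one, on which the signal and correlation hypotheses hold uniformly with $(\mathbf R_w,\Delta_w)$ in place of $(\mathbf R,\Delta)$. In (ii), the drift changes by $o(1)$ on these sets. It suffices to treat an arbitrary deterministic sequence of weights from them.

Let $\boldsymbol\Theta_r$ and $\boldsymbol\Theta$ be formed from the rescaled means, so that $E\mathbf Y_r=\boldsymbol\Theta_r$ for $r\notin I_0$, and (A.3) applies. Let $\boldsymbol\Omega$ be the covariance that $\mathbf Y_r$ would have if all observations had covariance $\mathbf R_w$. Then $\operatorname{cov}(\mathbf Y_r)\preceq M\boldsymbol\Omega$ and $\boldsymbol\Omega=\mathbf Q\otimes\mathbf R_w$, where $Q_{ll'}^2=l(L-l')/\{l'(L-l)\}$ for $l\le l'$. Moreover,
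$$
\frac{\|\mathbf Q\|_F^2}{L^2}\to2\int_0^1\!\!\int_0^t\frac{s(1-t)}{t(1-s)}\,ds\,dt=2\sum_{i\ge2}\frac1{i^2(i+1)}=\frac{\kappa^2}2 .
$$
Therefore
$$
\frac{N\|\boldsymbol\Theta\|^2}{\|\boldsymbol\Omega\|_F}=\{1+o(1)\}\frac{\sqrt2\,\Delta_w}{\kappa n\|\mathbf R_w\|_F}. \tag{A.5}
$$

A common scalar factor does not affect $t_g$, so we normalize $\|\boldsymbol\Omega\|_F=1$. Put $\rho=\lambda_{\max}(\boldsymbol\Omega)\le1$. For a given $g$, let $k=(g-1)m$ be the number of terms in $\mathbf A_g$, and write
$$
\xi_r=b_r+\eta_r,\qquad b_r=\langle\mathbf A_g,\boldsymbol\Theta_r\rangle\qquad(r\in I_g).
$$
Given $\mathcal F_{g-1}$, the $\eta_r$ are independent and centered. By (A.3), uniformly in $g$ and $r$,
$$
Eb_r=\{1+o(1)\}k\|\boldsymbol\Theta\|^2,\qquad\operatorname{var}(b_r)\le Ck\rho\|\boldsymbol\Theta\|^2. \tag{A.6}
$$

(i) By (A.5), $\Lambda=m\|\boldsymbol\Theta\|^2\to\infty$. Put $b=k\|\boldsymbol\Theta\|^2$. Let $\mathcal H_g\in\mathcal F_{g-1}$ be the event that $b/2\le b_r\le2b$ for all $r\in I_g$. Apply (F4) to the projections of the centered strands on each of the at most $K+1$ values of $\boldsymbol\Theta_r$. With (A.6), this gives $\Pr(\bigcap_g\mathcal H_g)\ge1-C/\Lambda$ for large $n$.

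Let $B_g^2=\sum_{r\in I_g}E(\eta_r^2\mid\mathcal F_{g-1})$. Then
$$
EB_g^2\le mM\,E\langle\mathbf A_g,\boldsymbol\Omega\mathbf A_g\rangle\le Cm(k+k^2\|\boldsymbol\Theta\|^2)\le C(mb)^2(\Lambda^{-2}+\Lambda^{-1}).
$$
Thus $\sum\eta_r$ and $(\sum\eta_r^2)^{1/2}$ are $o_p(mb)$, at a rate free of $g$. On $\mathcal H_g$, the numerator of $t_g$ is at least $mb/2-o_p(mb)$, and its denominator is at most $2\sqrt m\,b+o_p(mb)$. Hence $\min_g\Pr(t_g>x)\to1$ for every $x$.

On $\mathcal H_g$, the negative part of $t_g$ satisfies
$$
t_g^-\le\min\Big\{\sqrt m,\ \Big|\sum\eta_r\Big|\Big/\Big(\sum\xi_r^2\Big)^{1/2}\Big\},
$$
and it vanishes if $B_g=0$. Since $E(\xi_r^2\mid\mathcal F_{g-1})\ge B_g^2/(Mm)$, Lemma A.1(a) gives $E(t_g^-;\mathcal H_g)\le C+\sqrt m\,e^{-cm}\le C$.

Now average with the weights $a_g/\sum a_g$. The average of the $t_g^-$ is $O_p(1)$. For every $x>0$, the average of $\min(t_g^+,x)$ tends to $x$ in probability. Since $\sum a_g\ge1$, we conclude that $U_{n,p}\to\infty$ in probability.

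(ii) Now $\operatorname{cov}(\mathbf Y_r)=\boldsymbol\Omega$, $\rho\to0$ and $N\|\boldsymbol\Theta\|^2=O(1)$. Put $s_g^2=\langle\mathbf A_g,\boldsymbol\Omega\mathbf A_g\rangle$, the conditional variance of each $\eta_r$, and $x_g=s_g/\sqrt k$. The bounds in the four steps below are uniform in $g$.

*Step 1: $x_g\to1$ in probability.* Let $\mathbf Z_r=\boldsymbol\Omega^{1/2}(\mathbf Y_r-\boldsymbol\Theta_r)$. It has covariance $\boldsymbol\Omega^2$, so $E\|\mathbf Z_r\|^2=1$. By (A.1) and Minkowski's inequality, $E\|\mathbf Z_r\|^{2+\gamma}\le C$. Summing over the strands in $\mathbf A_g$, (F3) gives $k^{-1}\sum\|\mathbf Z_r\|^2\to1$ in probability. The claim follows because
$$
\operatorname{var}\Big(k^{-1}\sum_{r\ne r'}\langle\mathbf Z_r,\mathbf Z_{r'}\rangle\Big)\le2\operatorname{tr}(\boldsymbol\Omega^4)\le2\rho^2,
\qquad
\frac{\|\boldsymbol\Omega^{1/2}E\mathbf A_g\|^2}{k}\le C\rho k\|\boldsymbol\Theta\|^2\to0 .
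$$

*Step 2: small values of $x_g$.* Let $\mathbf H$ be an independent standard Gaussian matrix, and let $t>0$. Then
$$
Ee^{-ts_g^2/2}=E\exp\{\mathrm i\sqrt t\langle\mathbf H,\boldsymbol\Omega^{1/2}\mathbf A_g\rangle\}\le E\prod_r\big|E\big(e^{\mathrm i\sqrt t\langle\mathbf H,\mathbf Z_r\rangle}\mid\mathbf H\big)\big| .
$$
Given $\mathbf H$, the variable $\sqrt t\langle\mathbf H,\mathbf Z_r\rangle$ has variance $y=t\|\boldsymbol\Omega\mathbf H\|^2$, and $Ey=t$. If $y\le c$, then by (A.1) each factor is at most $1-y/2+Cy^{1+\gamma/2}\le e^{-y/4}$. With $\lambda_i$ the eigenvalues of $\boldsymbol\Omega$, we obtain
$$
Ee^{-ts_g^2/2}\le\prod_i(1+kt\lambda_i^2/2)^{-1/2}+Ct\le(1+kt/8)^{-2}+Ct .
$$
The last step uses $\sum\lambda_i^2=1$, the concavity of the logarithm, and $\lambda_i^2\le1/4$ for large $n$.

Taking $t=1/(zk)$ gives $\Pr(x_g^2\le z)\le Cz^2$ for all $z\ge m^{-1/3}$. Let $\mathcal E_g=\{x_g^2>m^{-1/3}\}$. It follows that
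$$
\Pr(\mathcal E_g^c)\le Cm^{-2/3},\qquad E(x_g^{-3};\mathcal E_g)\le C,\qquad E\{(x_g^{-1}-1)^2;\mathcal E_g\}\to0, \tag{A.7}
$$
where the last relation uses Step 1 and uniform integrability.

*Step 3: the drift.* Define
$$
\delta_g=\frac{\sum_{r\in I_g}b_r}{\sqrt m\,s_g},\qquad\delta_g^0=\sqrt{mk}\,\|\boldsymbol\Theta\|^2=O(G^{-1/2}).
$$
Since $m\|\boldsymbol\Theta\|^2=O(1/G)$ and $\rho\to0$, (A.6) gives
$$
\big\|\sqrt{m/k}\;b_r-\delta_g^0\big\|_2=o(G^{-1/2}). \tag{A.8}
$$
The product $x_g\delta_g$ is the average of $\sqrt{m/k}\,b_r$ over $I_g$. By (A.7), (A.8) and the Cauchy–Schwarz inequality, $E(|\delta_g-\delta_g^0|;\mathcal E_g)=o(G^{-1/2})$. Also $\sum a_g\le\sqrt G$ and $Gm^{-2/3}\to0$. Using (A.5), we get
$$
\sum_ga_g\delta_g=m\sqrt{G(G-1)/2}\,\|\boldsymbol\Theta\|^2+o_p(1)=e_G\frac{\Delta_w}{\kappa n\|\mathbf R_w\|_F}+o_p(1). \tag{A.9}
$$

*Step 4: the fluctuation.* Put $u_g=(\sum_{r\in I_g}b_r^2)^{1/2}/s_g$, so that $|\delta_g|\le u_g$. By (A.7) and (A.8), $E(u_g;\mathcal E_g)\le C$. The event $\mathcal E_g\cap\{u_g\le m^{\gamma/10}\}$ belongs to $\mathcal F_{g-1}$ and fails with probability at most $Cm^{-\gamma/10}$. On it, write $t_g=(W+\delta_g)/V$, where
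$$
W=\frac{\sum\eta_r}{\sqrt m\,s_g},\qquad V^2=\frac{\sum\xi_r^2}{ms_g^2},\qquad|V-1|\le\Big|\frac{\sum\eta_r^2}{ms_g^2}-1\Big|+\frac{u_g}{\sqrt m}.
$$

Apply (F3) with $q=1+\gamma/2$, and Chebyshev's inequality. Except with conditional probability $Cm^{-\gamma/5}$, we have $|V-1|\le2m^{-\gamma/5}$ and $|W|\le m^{\gamma/10}$. In that case $|t_g-\delta_g-W|\le Cm^{-\gamma/10}$ for large $m$. By (F2), the conditional distribution function of $t_g-\delta_g$ is then within $Cm^{-\gamma/10}$ of $\Phi$.

Lemma A.2 and (A5) give $\sum a_g(t_g-\delta_g)\xrightarrow{\mathcal L}N(0,1)$. Together with (A.9), this proves (4).

(iii) Return to the original data. Let $j$ maximize $\Delta_j$, take $\sigma_j=1$, and apply Lemma A.3 to the mean of variable $j$. It gives $nd^2/h\to\infty$, and an index $l$ with $|N^{-1}\sum_rEY_{r,jl}|\ge c\sqrt L\,d$.

Since $\operatorname{var}(Y_{r,jl})\le M$, we have $(\sum_rY_{r,jl})^2\ge cN^2Ld^2$ with probability tending to one. Also $E\sum_rY_{r,jl}^2\le N(Ld^2+M)$. The self-normalized ratio is therefore at least $\min(N,nd^2)/O_p(1)$, which exceeds $h$ with probability tending to one. On that event $T_{n,p}\ge n-\sqrt n$, because $|U_{n,p}|\le\sqrt{Gm}\le\sqrt n$. □

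**Proof of Proposition 1.** Let $s_{ji}$ and $s_{ji}'$ be independent random signs, and let $t>0$. As the null law take $X_{ji}=s_{ji}+ts_{ji}'$. Let $\mathbf s^*\in\{-1,1\}^n$ equal $-1$ up to time $\lfloor n/2\rfloor$ and $1$ afterwards. The $j$th alternative replaces the row $(s_{ji})_{i\le n}$ by $\mathbf s^*$. All these laws satisfy (A1) by (F1). The standardized jump is $2/t$, so $\Delta\ge x$ for small $t$.

In terms of the signs, the uniform mixture of the $p$ alternatives has likelihood ratio $p^{-1}\sum_j2^nI\{(s_{ji})_{i\le n}=\mathbf s^*\}$. Its null variance is less than $2^n/p$. The average power of the test is thus at most $\alpha+(2^n/p)^{1/2}$. □

**Proof of Corollary 1.** By induction on the number of blocks, the joint law of the $\widetilde{\mathbf X}_i$ is within $n\beta_q$ of the product of their marginal laws in total variation. This gives the first assertion and reduces the second to independent data.

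Blocks that straddle a change create at most $K$ additional one-point segments, whose means are convex combinations of the neighboring means. Hence $d$ is still attained between two long segments. For large $n$, the proofs of Lemmas A.3 and A.4 apply with $a/2$ and $2K$ in place of $a$ and $K$. The proof of Theorem 2 is unchanged. □
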